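\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\MSB}{\mathcal{M}_{SB}}

\begin{document}
\title{The Cost of Selective Listening in Error Correcting Coded Caching with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching a server delivers files to $K$ users over a shared link, and each user needs only some of the transmissions. Errors on the link are usually handled by concatenating the delivery scheme with a classical code. We ask what error correction costs if users are still to read only part of the broadcast. We study the peak rate for large alphabets and files, with at least as many files as users and with the positions to be read fixed before reception. For symmetric batch prefetching and distinct demands, we show that every shortest error correcting scheme makes every user read every transmission. For this prefetching we also find the exact rate when users read as little as possible. It grows linearly in $K$ if the cache fraction and the ratio of errors to file size are fixed. If each user may read a further fraction $\eta$ of a file, the rate is bounded in $K$ and grows like $\ln(1/\eta)$ as $\eta\to0$. We find the leading constant, and prove that no uncoded prefetching improves it. All lower bounds hold for nonlinear schemes.
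\end{abstract}

\section{Introduction}

Coded caching uses memory at the receivers to create multicasting opportunities \cite{MaN}. In the placement phase each of $K$ users stores a fraction $\mu$ of a library of $N$ files, each of $F$ symbols. In the delivery phase every user asks for a file, and the server answers with a single broadcast. With symmetric batch prefetching the length of this broadcast is at most $F(1-\mu)/\mu$ for every $K$, and no uncoded prefetching has a smaller peak rate \cite{YMA}.

Karat, Thomas and Rajan \cite{KTR} allowed $\delta$ of the transmissions to be received in error. Using the bounds of \cite{DSC}, they showed that for symmetric batch prefetching an optimal scalar linear scheme is the concatenation of the error-free delivery with an optimal classical code. Over a large field this adds $2\delta$ transmissions. Similar results are known for other placements \cite{KDTR,KR}.

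Concatenation gives up a useful property. In the scheme of \cite{MaN} a user reads one transmission for each symbol that it lacks, and may switch off its receiver during the others. After concatenation with a maximum distance separable (MDS) code it has to read the entire broadcast. In this paper we ask how long the broadcast must be if users are to correct errors and still listen selectively.

For error-free links, limited reading was introduced in \cite{HL} and studied in \cite{NKL,NKLD} under the name of locally decodable index coding. There the optimal rate with minimum reading is a fractional chromatic number. In coded caching with distinct demands the constraint is free until errors are present, and we know of no earlier work that combines the two.

Our results concern the peak rate with $N\ge K$ and nonadaptive reading. The lower bounds hold for all codes over all alphabets, and the schemes use large fields and large files. Put $\sigma=2\delta/F$. Under symmetric batch prefetching a user has to read at least $(1-\mu+\sigma)F$ transmissions, and we allow it $\eta F$ more. The contributions are the following.
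\begin{itemize}
\item For symmetric batch prefetching and distinct demands, a scheme that adds only $2\delta>0$ transmissions makes every user read everything (Section \ref{sec:lower}).
\item For this prefetching and $\eta=0$ we find the exact rate. If $\mu\le 1/2-2/K$, it is optimal to send $2\delta$ separate parities to each user (Section \ref{sec:opt}).
\item For fixed $\mu$ and $\sigma$, with $K\to\infty$ and then $\eta\to0$, we find the leading term of the minimum rate over all uncoded prefetchings. When $\sigma\le(1-\mu)/(e-1)$ it is
\[ e\,\sigma\,\frac{\ln(1/\eta)}{\ln(1/(1-\mu))}, \]
where $e$ is Euler's number (Section \ref{sec:opt}).
\item For symmetric batch prefetching with fixed $\mu$, suppose that users read at most a fixed fraction, say $99\%$, of the error-free broadcast length. Then error correction costs $\Theta(\delta\min\{K,\ln(2+1/\min\{\sigma,\eta\})\})$ transmissions in place of $2\delta$ (Section \ref{sec:opt}).
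\end{itemize}

Several ideas are taken from earlier work. Accumulating redundancy over a sequence of reading sets comes from locally repairable codes \cite{GHSY,PKLK}. Hall-type conditions for the distance of a code with prescribed zeros appear in \cite{HTH}. Our scheme has a precode followed by a sparse code, as Raptor codes do \cite{Sho}, and the precode has a property of the kind needed for blind cache updates \cite{GKN}.

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a vector $Y$, the subvector indexed by $A$ is $Y_A$. Entropies are taken to the base $q$, the alphabet size. For real $z$, $\binom zi=z(z-1)\cdots(z-i+1)/i!$.

\section{Preliminaries and Background}
This section recalls the prefetching scheme and collects the standard facts used later.

\subsection{Symmetric batch prefetching}
Let $r=\mu K$ be an integer. Throughout we assume $1\le r\le K-2$. In the prefetching $\MSB$, file $X_i$ is split into subfiles $X_{i,A}$ of $L$ symbols, one for each $r$-subset $A\subseteq[K]$, and user $k$ stores those with $k\in A$. Thus $F=L\binom Kr$. We call an $(r+1)$-subset $S\subseteq[K]$ a \emph{block}. For the demand $(d_1,\dots,d_K)$ the scheme of \cite{MaN} sends
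\[ U_S=\sum_{k\in S}X_{d_k,S\setminus\{k\}} \]
for every block. User $k$ recovers its file from its cache and the sums $U_S$ with $k\in S$. Put
\[ m=L\binom{K-1}{r}=(1-\mu)F,\qquad \kappa=L\binom K{r+1},\qquad \theta=\frac m\kappa=\frac{r+1}K. \]
Each user lacks $m$ symbols of its file, and $\kappa$ is the optimal error-free length for distinct demands \cite{YMA}.

\subsection{Shadows and generic matrices}
We use Lov\'asz's form of the Kruskal--Katona theorem \cite[Problem 13.31]{Lov}. If a family consists of $\binom zr$ sets of size $r$, where $z\ge r$ is real, then for $0\le i\le r$ at least $\binom zi$ sets of size $i$ are contained in its members.

For $z\ge r$, the quantity $\binom zi$ is a concave function of $\binom zr$. This is clear for $i=0$. For $i\ge1$ write $\binom zr=A(z)\binom zi$, where $A(z)$ is a positive multiple of $\prod_{a=i}^{r-1}(z-a)$. The derivative of $\binom zr$ with respect to $\binom zi$ is $A(z)+A'(z)/\sum_{a=0}^{i-1}(z-a)^{-1}$, which is positive and nondecreasing. The inverse function is therefore concave.

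Consider a matrix whose entries are zeros and distinct indeterminates. For a set $D$ of columns, let $\Gamma(D)$ be the set of rows having a nonzero entry in $D$. If $|\Gamma(D)|\ge|D|$ for every $D$, Hall's theorem gives a nonzero minor that uses all the columns. Over any sufficiently large field, values can be given to the indeterminates so that finitely many such minors all remain nonzero.

\subsection{Two inequalities}
Han's inequality \cite[Ch.~17]{CT} states that the average of $H(Y_I\mid W)/|I|$ over index sets $I$ of size $i$ is nonincreasing in $i$. Hoeffding's inequality \cite{Hoe} implies that if $G\subseteq[K]$ and $|G|\ge cK$, then the fraction of blocks with $|S\cap G|<c(r+1)/2$ is at most $e^{-c^2(r+1)/2}$.

\section{System Model}
A server holds $N\ge K$ files of $F$ symbols over an alphabet of size $q\ge2$. In an uncoded prefetching, the cache $Z_k$ of user $k$ is a set of at most $\mu NF$ library symbols. Given the demand, the server sends a vector $Y$ of $n$ symbols, which may be any function of the library.

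User $k$ reads the transmissions in a set $Q_k\subseteq[n]$. This set may depend on the whole demand, but not on the file contents or the received values. From $Z_k$ and $Y_{Q_k}$ the user must recover $X_{d_k}$ whenever at most $\delta\ge1$ transmissions are in error. Put $s=2\delta$. By the usual minimum distance argument, the requirement is equivalent to
\begin{equation}\label{eq:dec}
X_{d_k}\text{ is a function of }(Z_k,Y_{Q_k\setminus E})\text{ for every }E\text{ with }|E|\le s.
\end{equation}
A scheme has \emph{locality} $\lambda$ if $|Q_k|\le\lambda$ for all users and demands. With $m=(1-\mu)F$ we write
\[ \lambda=m+s+h,\qquad s=\sigma F,\qquad h=\eta F, \]
where $\sigma>0$ and $\eta\ge0$ are rational.

The peak rate of a scheme is the largest value of $n/F$ over the demands. Let $R^*(\MSB,\sigma,\eta)$ be its infimum over file sizes, alphabets and delivery schemes for symmetric batch prefetching. Let $R^*(\sigma,\eta)$ be the infimum when the uncoded prefetching may also be chosen.

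We write $W_k=(Z_k,X_{d_k})$ for what user $k$ knows after decoding. For a set $J$ of users, $W_J=(W_k)_{k\in J}$ and $Q_J=\bigcup_{k\in J}Q_k$.

The next section shows that a user with little reading overhead learns little beyond $W_k$. The transmissions read by a few such users therefore cannot serve another user, who needs $s$ further ones. Section \ref{sec:opt} gives a scheme designed around this condition and derives the rates.

\section{Lower Bounds for Delivery with Limited Locality}\label{sec:lower}
Let the library symbols be independent and uniform. The first lemma holds for every uncoded prefetching.

\begin{lem}\label{lem:basic}
Let $h_k=H(Y_{Q_k}\mid W_k)$.

(a) If user $k$ lacks $m_k>0$ symbols of its file, then $|Q_k|\ge m_k+s$ and $h_k\le\lambda\big(1-\frac{m_k}{\lambda-s}\big)$.

(b) Suppose that no user in $J$ demands $X_{d_k}$, and that $u$ symbols of this file are cached by no user in $J\cup\{k\}$. If $u>\sum_{i\in J}h_i$, then
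\[ |Q_k\setminus Q_J|\ge s+u-\sum_{i\in J}h_i. \]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:dec}, $|Q_k|>s$, and every $I\subseteq Q_k$ of size $|Q_k|-s$ satisfies
\[ 0\le H(Y_I\mid W_k)=H(Y_I\mid Z_k)-m_k\le|I|-m_k. \]
Han's inequality gives $h_k\le|Q_k|\big(1-\frac{m_k}{|Q_k|-s}\big)$, which increases with $|Q_k|$. This proves (a).

For (b), apply \eqref{eq:dec} with $E\subseteq Q_k\setminus Q_J$ as large as allowed. Then
\[ u=H(X_{d_k}\mid Z_k,W_J)\le H(Y_{Q_J}\mid W_J)+(|Q_k\setminus Q_J|-s)^+, \]
and $H(Y_{Q_J}\mid W_J)\le\sum_{i\in J}h_i$.
\end{IEEEproof}

For the rest of this section the prefetching is $\MSB$ and $d_k=k$. Put $\rho=n-\kappa$. For a block $S$ let $X_S=(X_{k,S\setminus\{k\}})_{k\in S}$, and for a family $\mathcal F$ of blocks let $X_{\mathcal F}=(X_S)_{S\in\mathcal F}$. Fix all symbols that lie in no $X_S$ to constants. Lemma \ref{lem:basic} is unaffected, and now $W_k=(X_S)_{S\ni k}$.

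Given an order of the users, let $B$ consist of the subfiles $X_{k,S\setminus\{k\}}$ in which $k$ is the first user of $S$. This is the generalized independent set of \cite{KTR}, and it has $\kappa$ symbols. Let $\bar B$ consist of the other subfiles. The cache $Z_k$ is determined by $\bar B$ and the files of the users before $k$.

Call $A\subseteq[n]$ \emph{sufficient} if $|Q_k\setminus A|\le s$ for every $k$. In that case the files can be decoded one after another from $Y_A$ and $\bar B$. Hence, for every family $\mathcal F$,
\begin{equation}\label{eq:acyclic}
H(Y_A\mid X_{\mathcal F})\ge H(Y_A\mid X_{\mathcal F},\bar B)\ge H(B\mid X_{\mathcal F},\bar B)=\kappa-L|\mathcal F|.
\end{equation}

\begin{thm}\label{thm:all}
For symmetric batch prefetching and distinct demands, every scheme correcting $\delta\ge1$ errors has $n\ge\kappa+2\delta$. If equality holds, then $Q_k=[n]$ for every user $k$.
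\end{thm}
\begin{IEEEproof}
Put user $k$ first and fix $\bar B$, which also fixes $Z_k$. Deleting any $s$ transmissions leaves a sufficient set, on which the map $B\mapsto Y$ is injective. So $n\ge\kappa+s$. In case of equality the map is bijective on every set of $\kappa$ coordinates.

Suppose that equality holds and $y\notin Q_k$. Choose a set $A$ of $\kappa$ coordinates that avoids $y$. Two codewords differing in just one coordinate of $A$ differ in at most $s$ coordinates other than $y$. By \eqref{eq:dec} they carry the same file $X_k$. Any two codewords are joined by a sequence of such changes, so $X_k$ is constant. This is impossible, since $m$ of its symbols lie in $B$.
\end{IEEEproof}

The next two lemmas measure the redundancy when users skip many transmissions. For $P\subseteq[n]$ put
\[ P_k=P\cap Q_k,\qquad a_k(P)=H(X_k\mid Y_{[n]\setminus P},Z_k). \]
Thus $a_k(P)$ is the part of its file that user $k$ loses if $P$ is erased.

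\begin{lem}\label{lem:chain}
Let $k_1,\dots,k_j$ be distinct users. Let $E_i\subseteq Q_{k_i}$ consist of at most $s$ transmissions, none read by $k_1,\dots,k_{i-1}$. Then
\begin{equation}\label{eq:chain}
\rho\ge\sum_{i=1}^j\Big(|E_i|-H(Y_{E_i}\mid Y_{Q_{k_i}\setminus E_i},W_{k_i})\Big).
\end{equation}
Further, let $k=k_i$, and let $P$ be a set with $P_k\ne\emptyset$ that is disjoint from $Q_{k_1},\dots,Q_{k_{i-1}}$. Then $E_i$ can be chosen so that the $i$th term is at least $\min\{1,s/|P_k|\}\,a_k(P)$.
\end{lem}
\begin{IEEEproof}
Order the users beginning with $k_1,\dots,k_j$. By \eqref{eq:acyclic}, $\kappa\le H(Y\mid\bar B)$. Expand this entropy by the chain rule. List first $Q_{k_1}$ with $E_1$ at its end, then the new elements of $Q_{k_2}$ with $E_2$ at their end, and so on. When $E_i$ is reached, the conditioning contains $Y_{Q_{k_i}\setminus E_i}$ and determines $W_{k_i}$. Every transmission outside the sets $E_i$ contributes at most one. This gives \eqref{eq:chain}.

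For the second statement,
\[ a_k(P)\le H(X_k\mid Y_{Q_k\setminus P},Z_k)=I(X_k;Y_{P_k}\mid Y_{Q_k\setminus P},Z_k)\le|P_k|-H(Y_{P_k}\mid Y_{Q_k\setminus P},W_k). \]
Expand the last entropy into $|P_k|$ terms by the chain rule, and let $E_i$ index the $\min\{s,|P_k|\}$ smallest. Their sum is at most $|E_i|(1-a_k(P)/|P_k|)$, and it is at least $H(Y_{E_i}\mid Y_{Q_k\setminus E_i},W_k)$.
\end{IEEEproof}

\begin{lem}\label{lem:spread}
Let $G\subseteq[K]$ and $i_0\in[r+1]$. If at most a fraction $\xi$ of the blocks have $|S\cap G|<i_0$, then every $P\subseteq[n]$ satisfies
\[ \sum_{k\in G}a_k(P)\ge i_0(|P|-\xi\kappa)-(r+1)\rho. \]
\end{lem}
\begin{IEEEproof}
Put $V=Y_{[n]\setminus P}$ and $\mathcal F_i=\{S:|S\cap G|\ge i\}$. List the blocks in decreasing order of $|S\cap G|$. Let $c_S$ be the mutual information between $X_S$ and $V$ given all earlier blocks. Since the $X_S$ are independent, $I(W_k;V)\le\sum_{S\ni k}c_S$. Also $a_k(P)\ge m-I(W_k;V)$. Each $\mathcal F_i$ is an initial segment of the list, so
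\[ \sum_{k\in G}a_k(P)\ge\sum_S|S\cap G|(L-c_S)=\sum_{i=1}^{r+1}\big(L|\mathcal F_i|-I(X_{\mathcal F_i};V)\big). \]
By \eqref{eq:acyclic}, $I(X_{\mathcal F_i};V)\le I(X_{\mathcal F_i};Y)\le\rho+L|\mathcal F_i|$. Hence every term is at least $-\rho$. For $i\le i_0$ we use $I(X_{\mathcal F_i};V)\le n-|P|$ instead, and the term is at least $|P|-\xi\kappa-\rho$.
\end{IEEEproof}

\begin{lem}\label{lem:order}
Fix $0<\beta<1$, and suppose that $\lambda\le\min\{m/\beta,(1-\beta)\kappa\}$. Then
\[ \rho=\Omega\Big(s\min\Big\{K,\ \frac1\theta\ln\Big(2+\frac m{\min\{s,h\}}\Big)\Big\}\Big), \]
with a constant depending only on $\beta$. For $h=0$ the logarithm is read as $\infty$.
\end{lem}
\begin{IEEEproof}
Put $g=\theta\rho/s$. All constants below depend only on $\beta$. Note that $\theta\le1-\beta$.

\emph{Step 1: $g\ge\beta^2/4$.} Put each transmission in $P$ independently with probability $\beta s/(2\lambda)$. By \eqref{eq:dec},
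\[ a_k(P)\le(|P_k|-s)^+\le|P_k|(|P_k|-1)/s, \]
so $\mathbb E\,a_k(P)\le\beta^2s/4$. Lemma \ref{lem:spread} with $G=[K]$, $i_0=r+1$ and $\xi=0$ gives
\[ \beta^2s/4\ge\theta(\mathbb E|P|-\rho)\ge\beta^2s/2-gs, \]
where we used $\theta n\ge m\ge\beta\lambda$.

\emph{Step 2: $\min\{r+1,\ln(2+m/s)\}=O(g)$.} Put
\[ c=\frac\beta3,\qquad \nu=\frac{\lambda}{(1-c)^2\kappa},\qquad \xi=e^{-c^2(r+1)/2},\qquad \tau=2\xi\kappa+\frac{4\rho}c. \]
Then $\nu\le1-c$ and $\nu=O(\theta)$. Initially let $P$ be the set of transmissions read by at most $(1-c)\nu K$ users. Markov's inequality gives $|P|\ge cn\ge c\kappa$. While $|P|\ge\tau$, we select a user $k$ as follows and remove $Q_k$ from $P$.

The set $G=\{k:|P_k|\le\nu|P|\}$ has size at least $cK$, again by Markov's inequality. Apply Lemma \ref{lem:spread} with $i_0=\lceil c(r+1)/2\rceil$. By Hoeffding's inequality and $|P|\ge\tau$,
\[ \sum_{k\in G}a_k(P)\ge(r+1)\Big(\frac c2(|P|-\xi\kappa)-\rho\Big)\ge\frac{c(r+1)}4|P|. \]
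Select $k\in G$ with $a_k(P)\ge c\theta|P|/4$. Then $P_k\neq\emptyset$, so $k$ has not been selected before. We have $a_k(P)\ge\theta\rho\ge\beta^2s/4$ and $a_k(P)/|P_k|\ge c\theta/(4\nu)=\Omega(1)$. By Lemma \ref{lem:chain}, this user contributes $\Omega(s)$ to \eqref{eq:chain}.

Suppose that the process stops after $j$ selections. Then $\theta j=O(g)$ by \eqref{eq:chain}. Each selection keeps at least a fraction $1-\nu\ge e^{-\nu/c}$ of $P$, so $\ln(c\kappa/\tau)\le j\nu/c=O(g)$. Since $\rho/\kappa=gs/m$, this gives
\[ \min\{c^2(r+1)/2,\ \ln(m/s)-\ln g\}\le O(g)+O(1). \]
The claim follows from $\ln g\le g$ and Step 1.

\emph{Step 3: if $h\le\beta s/2$, then $\min\{r+1,\ln(2+m/h)\}=O(g)$.} As long as possible, select a user that reads more than $s$ transmissions not read by the users already selected. Let $J$ be the final set and $j=|J|$. Lemma \ref{lem:basic} gives $h_k\le h/\beta\le s/2$. Taking $|E_i|=s$ in \eqref{eq:chain}, we get $g\ge\theta j/2$. This proves the claim if $j\ge\beta K/2$.

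Suppose that $j<\beta K/2$. The set $Q_J$ is sufficient, so \eqref{eq:acyclic} gives, for a constant $C$,
\[ \frac{jh}\beta\ge H(Y_{Q_J}\mid W_J)\ge L\binom{K-j}{r+1}=\kappa\prod_{i=0}^{j-1}\Big(1-\frac{r+1}{K-i}\Big)\ge\kappa\Big(1-\frac{\theta}{1-\beta/2}\Big)^j\ge\kappa e^{-C\theta j}. \]
Thus $h>0$ and $\beta m/h\le\theta je^{C\theta j}\le e^{2(C+1)g}$. With Step 1 this proves the claim.

The lemma follows from Step 3 if $h\le\beta s/2$, and from Step 2 otherwise.
\end{IEEEproof}

\section{Error Correcting Delivery Scheme and Optimal Rates}\label{sec:opt}
We first give a family of schemes for symmetric batch prefetching. Each transmission is addressed to a set $T$ of users. A large set $T$ shortens the broadcast, while a small one lets the transmission protect many blocks.

For $1\le j\le K-1-r$ and $t\in[r+1]$ put
\[ \pi_t=\binom{K-1-j}{t-1}\Big/\binom{K-1}{t-1},\qquad \phi=\pi_{r+1}. \]
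This is the probability that a random $(t-1)$-subset of $K-1$ users avoids $j$ given users. Equivalently, it is the probability that a random $j$-subset avoids $t-1$ given users.

\begin{lem}\label{lem:scheme}
Let $x_1,\dots,x_{r+1}$ be nonnegative rationals with sum one such that
\begin{equation}\label{eq:hall}
\lambda\sum_tx_t\pi_t\ge s+(m+h)\phi.
\end{equation}
Suppose that either $h=0$ and $j=K-1-r$, or some $t_0\in[r+1]$ satisfies
\begin{equation}\label{eq:pre}
t_0\pi_{t_0}h\ge(r+1)(m+h)\phi.
\end{equation}
Then, for a suitable $L$ and every sufficiently large field, each demand has a linear $\delta$-error correcting scheme of locality $\lambda$ and length $\lambda\sum_tx_tK/t$.
\end{lem}
\begin{IEEEproof}
With $\sigma$ and $\eta$ fixed, choose $L$ so that all the counts below are integers. Put $L_0=h/\binom{K-1}r$, $L'=L+L_0$ and $z_0=K-1-j$. All coefficients are first taken to be distinct indeterminates. At the end they are given values that keep the minors used below nonzero.

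\emph{Precode.} If $h=0$, put $V_S=U_S$. Otherwise extend each $U_S$ to a vector $V_S$ by appending $L_0$ symbols. For every $t_0$-set $T$ impose $b=L_0\binom K{r+1}/\binom K{t_0}$ homogeneous linear checks on all symbols of $(V_S)_{S\supseteq T}$. There are as many checks as appended symbols, and by symmetry their incidence graph is regular. It has a perfect matching, so the checks define the appended symbols as linear functions of the sums $U_S$.

We claim the following for every user $k$.
\begin{quote}
$(*)$ If a precoded vector is nonzero on fewer than $\binom{z_0}r$ of the blocks containing $k$, then it is zero on all blocks containing $k$.
\end{quote}
If $h=0$, then $\binom{z_0}r=1$ and there is nothing to prove. Otherwise use the checks with $k\in T$, which involve only blocks containing $k$. Take $\binom zr$ such blocks, where $r\le z\le z_0$. Lov\'asz's theorem, applied to the sets $S\setminus\{k\}$, shows that they meet at least $b\binom z{t_0-1}$ of these checks. Condition \eqref{eq:pre} says that
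\[ b\binom z{t_0-1}\ge L'\binom zr \]
at $z=z_0$. The ratio $\binom zr/\binom z{t_0-1}$ is nondecreasing, so the inequality also holds for smaller $z$. Hence Hall's condition holds on the symbols of any $\binom{z_0}r$ blocks containing $k$. This proves $(*)$.

\emph{Transmissions.} For each $t$ and each $t$-set $T$, send $\lambda x_t/\binom{K-1}{t-1}$ linear combinations of all symbols of $(V_S)_{S\supseteq T}$. They are read by the users in $T$. Each user reads $\lambda$ transmissions, and the length is as stated.

\emph{Decoding.} By Lov\'asz's theorem, any $\binom zr$ blocks containing $k$ meet at least
\[ f(z)=\lambda\sum_tx_t\binom z{t-1}\Big/\binom{K-1}{t-1} \]
transmissions of $Q_k$. We have
\begin{equation}\label{eq:expand}
f(z)\ge s+L'\binom zr\qquad\text{for }z_0\le z\le K-1.
\end{equation}
Indeed, this is \eqref{eq:hall} at $z_0$ and an equality at $K-1$, and $f$ is concave as a function of $\binom zr$.

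Fix $E$ with $|E|\le s$, and consider the matrix that maps $(V_S)_{S\ni k}$ to $Y_{Q_k\setminus E}$. Let $D$ be a set of columns maximizing $|D|-|\Gamma(D)|$, and take $D=\emptyset$ if the maximum is zero. By \eqref{eq:expand}, $D$ meets fewer than $\binom{z_0}r$ blocks. By maximality, every set $D'$ of columns disjoint from $D$ has $|\Gamma(D')\setminus\Gamma(D)|\ge|D'|$. So the rows outside $\Gamma(D)$, which vanish on $D$, have full column rank on the remaining columns. Every vector in the kernel is therefore supported on $D$.

Now let two libraries agree on $Z_k$ and $Y_{Q_k\setminus E}$. On the blocks containing $k$, the difference of their precoded vectors is supported on $D$, and so it vanishes by $(*)$. The libraries then agree on all $U_S$ with $k\in S$, and hence on $X_{d_k}$. This is \eqref{eq:dec}.
\end{IEEEproof}

We shall often use only two sizes, $t\le r$ and $r+1$. If
\begin{equation}\label{eq:x}
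x=\frac s\lambda\cdot\frac{1-\phi}{\pi_t-\phi}\le1,
\end{equation}
then $x_t=x$ and $x_{r+1}=1-x$ satisfy \eqref{eq:hall} with equality. The resulting length is at most
\begin{equation}\label{eq:len}
\lambda/\theta+\lambda xK/t.
\end{equation}

The first theorem gives the exact rate at minimum locality.

\begin{thm}\label{thm:exact}
Let $N\ge K$ and $1\le r\le K-2$. Let $\Phi$ be the lower convex envelope of the points
\[ \left(\binom r{t-1}\Big/\binom{K-1}{t-1},\ \frac Kt\right),\qquad t=1,\dots,r+1. \]
Then
\[ R^*(\MSB,\sigma,0)=(1-\mu+\sigma)\,\Phi\left(\frac{\sigma+1/\binom Kr}{1-\mu+\sigma}\right). \]
\end{thm}
\begin{IEEEproof}
Take $j=K-1-r$. The points are then $(\pi_t,K/t)$, and $m\phi=L$. Lemma \ref{lem:scheme} achieves the length $\lambda\Phi((s+L)/\lambda)$, which is the stated rate.

For the converse take distinct demands. Lemma \ref{lem:basic}(a) gives $|Q_k|=\lambda$ and $h_k=0$. A transmission thus depends only on symbols that lie in $W_k$ for all its readers $k$. A transmission that is read cannot be constant, since its reader could then omit it. Each symbol lies in at most $r+1$ of the $W_k$, so no transmission has more than $r+1$ readers.

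Let $n_t$ transmissions have exactly $t$ readers, and put $x_t=tn_t/(K\lambda)$. Then $\sum_tx_t=1$. Lemma \ref{lem:basic}(b) with $u=L$ gives $|Q_k\setminus Q_J|\ge s+L$ whenever $|J|=j$ and $k\notin J$. Averaging over $k$ and $J$ yields $\lambda\sum_tx_t\pi_t\ge s+L$. Both coordinates of the points decrease with $t$, so $\Phi$ is increasing. Therefore
\[ n\ge\lambda\sum_tx_tK/t\ge\lambda\Phi\Big(\sum_tx_t\pi_t\Big)\ge\lambda\Phi\big((s+L)/\lambda\big). \]
\end{IEEEproof}

With $a=r/(K-1)$, the points in this theorem satisfy $t\pi_t\le ta^{t-1}\le1/(1-a)$. Hence $R^*(\MSB,\sigma,0)\ge\sigma(K-1-r)$, which is linear in $K$ for fixed $\mu$ and $\sigma$.

A simple scheme of minimum locality sends the sums $U_S$ and, for each user, $s$ parities of a systematic MDS code on the $m$ symbols that the user needs. We call these \emph{private parities}. The length is $\kappa+Ks$.

\begin{cor}\label{cor:private}
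Let $r=1$ or $K\ge2r+4$. For every $L$ and $\delta$, and every sufficiently large field, the minimum length for distinct demands at locality $m+2\delta$ is $\kappa+2\delta K$.
\end{cor}
\begin{IEEEproof}
Private parities correspond to $x_1=s/\lambda$ and $x_{r+1}=m/\lambda$. It suffices to show that no point lies below the chord joining $t=1$ and $t=r+1$. This is trivial for $r=1$.

Put $A_t=\pi_t/\phi-1=\binom{K-t}{r+1-t}-1$. The condition for the point $t\le r$ is $tA_t/(r+1-t)\le A_1/r$. We show that the left side is nonincreasing in $t$. Let $i=r+1-t\ge2$ and $b=K-r-1\ge i+3$. The ratio of the values at $t+1$ and $t$ is at most $\frac{2i}{i-1}\cdot\frac{A_{t+1}}{A_t}$. For $i=2$ this equals $8/(b+3)\le1$. For $i\ge3$ we use $A_{t+1}/A_t\le i/(b+i)$, which bounds the ratio by $2i^2/(2i^2+i-3)\le1$.
\end{IEEEproof}

Any positive reading overhead restores a rate that is bounded in $K$. The next theorem gives its growth as the overhead vanishes. Define
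\[ \psi(p)=\begin{cases}ep,&0\le p\le1/e,\\ 1/\ln(1/p),&1/e\le p<1.\end{cases} \]
This function is increasing and convex, and $\psi(e^{-w})\le1/w$ for all $w>0$.

\begin{thm}\label{thm:sharp}
Fix rationals $0<\mu<1$ and $\sigma>0$, and put $p=\sigma/(1-\mu+\sigma)$. Let $K\to\infty$ with $\mu K$ an integer and $N\ge K$. As $\eta\to0^+$, both the lower and the upper limit in $K$ of $R^*(\sigma,\eta)$ equal
\[ (1+o(1))\,(1-\mu+\sigma)\,\psi(p)\,\frac{\ln(1/\eta)}{\ln(1/(1-\mu))}. \]
The same holds for $R^*(\MSB,\sigma,\eta)$.
\end{thm}
\begin{IEEEproof}
Define $j_\eta$ by $(1-\mu)^{j_\eta}=\eta$, and fix $0<\epsilon<1$.

\emph{Achievability.} Use $\MSB$. Fix $0<w<\ln(1/p)$, and take $j=\lceil(1+\epsilon)j_\eta\rceil$ and $t=t_0=\lceil wK/j\rceil$. As $K\to\infty$,
\[ t/K\to w/j,\qquad \pi_t\to(1-w/j)^j,\qquad \phi\to(1-\mu)^j\le\eta^{1+\epsilon}. \]
Since $j\eta^\epsilon\to0$, both $t\le r$ and \eqref{eq:pre} hold for small $\eta$ and large $K$. The number $x$ in \eqref{eq:x} tends to $pe^w<1$ as $K\to\infty$ and then $\eta\to0$. By \eqref{eq:len}, the upper limit of the rate is at most $(1+o(1))(1-\mu+\sigma)\,jpe^w/w$. The infimum of $pe^w/w$ over the allowed $w$ is $\psi(p)$.

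\emph{Converse.} Consider any uncoded prefetching and any scheme of locality $\lambda$. We first find a large set of users in which every small subset leaves much uncached. Put
\[ j=\lfloor(1-\epsilon)j_\eta\rfloor,\qquad a=1-\mu-\eta,\qquad v=\lceil2(j+1)^2/a^{j+1}\rceil. \]
By Lemma \ref{lem:basic}(a), every user caches at least $(\mu-\eta)F$ symbols of every file. Call a user \emph{light} for a file if it caches at most $(\mu+\eta)F$ of its symbols. By the memory constraint, each user is light for at least half of the files. Call a set of $j+1$ users \emph{good} for a file if at least $a^{j+1}F/2$ symbols of that file are cached by none of them.

Any $v$ users that are light for a file contain a good set. To see this, draw $j+1$ of them independently. By Jensen's inequality, the expected fraction of the file cached by none of them is at least $a^{j+1}$. A repetition has probability at most $(j+1)^2/v\le a^{j+1}/2$, so some draw without repetition is good. Ramsey's theorem now gives a number $K_0$, depending only on $j$ and $v$, such that any $K_0$ light users contain $v$ users all of whose $(j+1)$-subsets are good.

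Let $K\ge4K_0$. By counting light pairs, at least $N/3$ files have $K_0$ or more light users among the first $4K_0$ users. Each of these files has a $v$-set as above among those users. If $N\ge3v\binom{4K_0}v$, then one set $G$ serves for $v$ different files. Let the users of $G$ demand these files, one each.

For $k\in G$, Lemma \ref{lem:basic}(a) gives $h_k\le2\eta\lambda/(1-\mu)$. Since $a^{j+1}=\Theta(\eta^{1-\epsilon})$, the sum of $j$ such terms is less than $a^{j+1}F/2$ when $\eta$ is small. Lemma \ref{lem:basic}(b) then gives
\begin{equation}\label{eq:free}
|Q_k\setminus Q_J|\ge s\qquad\text{for all }k\in G\text{ and }J\subseteq G\setminus\{k\}\text{ with }|J|=j.
\end{equation}

Let transmission $y$ have $t_y$ readers in $G$, and put $w_y=jt_y/v$. We ignore transmissions with $t_y=0$. For random $k$ and $J$, the probability that $y\in Q_k\setminus Q_J$ is at most $(t_y/v)e^{-j(t_y-1)/v}$. The locality and \eqref{eq:free} therefore give
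\[ \sum_yw_y\le j\lambda,\qquad \sum_yw_ye^{-w_y}\ge e^{-j/v}js. \]
Apply Jensen's inequality with weights $w_y/(j\lambda)$, placing the remaining weight at $0$. This yields
\[ n\ge\sum_yw_y\psi(e^{-w_y})\ge j\lambda\,\psi(e^{-j/v}s/\lambda). \]
The required size of $K$ and $N$ does not depend on $F$, $q$ or the prefetching. As $\eta\to0$, we have $j/v\to0$ and $s/\lambda\to p$. Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

The last theorem needs no limit in $K$, $\sigma$ or $\eta$.

\begin{thm}\label{thm:order}
Fix $0<\beta<1$. Let $N\ge K$ and $1\le r\le K-2$, and suppose that $\lambda\le\min\{m/\beta,(1-\beta)\kappa\}$. Then
\[ R^*(\MSB,\sigma,\eta)-\frac{K-r}{r+1}=\Theta\left(\sigma\min\left\{K,\ \frac K{r+1}\ln\Big(2+\frac1{\min\{\sigma,\eta\}}\Big)\right\}\right), \]
with constants depending only on $\beta$.
\end{thm}
\begin{IEEEproof}
Since $\beta F\le m\le F$, the lower bound is Lemma \ref{lem:order}. Private parities give the upper bound $\sigma K$, which settles the case $h=0$.

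For $h>0$, reduce $h$ to $\min\{s,h\}$. Put $\ell=\ln(2+m/h)$ and $j=\lceil C\ell/\theta\rceil$, where $C\ge4$ is a large constant. It remains to achieve the length $\kappa+O(sj)$. If $j\ge K-r$, then $K\le j/\beta$ and private parities suffice. Otherwise take $t=t_0=1+\lfloor\beta(K-1)/(2j)\rfloor$. Then
\[ \frac{\beta K}{4j}\le t\le r+1,\qquad \pi_t\ge1-\frac{(t-1)j}{K-1}\ge1-\frac\beta2,\qquad \phi\le e^{-jr/K}\le e^{-\theta j/2}. \]
Since $\theta j\ge C\ell\ge C\ln2$, a large enough $C$ gives $\phi\le\beta/2$ and
\[ \frac{(r+1)\phi}{t\pi_t}\le\frac{8\theta j}\beta e^{-\theta j/2}\le e^{-\ell}\le\frac h{m+h}. \]
This is \eqref{eq:pre}. Also $\pi_t-\phi\ge1-\beta\ge s/\lambda$, so $t\le r$ and \eqref{eq:x} holds. By \eqref{eq:len}, the length is at most $\kappa+2s/\theta+4sj/(\beta(1-\beta))=\kappa+O(sj)$.
\end{IEEEproof}

Since $\kappa\le m/\mu$, the condition $\lambda\le m/\beta$ follows from the other one when $\beta\le\mu$. This gives the statement for fixed $\mu$ in the introduction. We end with three examples.

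\begin{exmp}
Let $N=K=3$, $r=L=1$ and $\delta=1$, with distinct demands. Without errors the server sends three symbols and each user reads two. Over a large field, concatenation sends five symbols. By Theorem \ref{thm:all}, every scheme of length five makes each user read all five. If each user is to read only four, Corollary \ref{cor:private} shows that nine transmissions are necessary and sufficient.
\end{exmp}

\begin{exmp}
Private parities need not be optimal for larger caches. Let $N=K=4$, $r=L=2$ and $\delta=3$. Then $m=6$, $\kappa=8$ and the minimum locality is $12$. Private parities use $32$ transmissions. The points in Theorem \ref{thm:exact} are $(1,4)$, $(2/3,2)$ and $(1/3,4/3)$, and $(s+L)/\lambda=2/3$. The optimal length is therefore $24$. It is attained by sending to each pair $T$ of users four generic combinations of the symbols of the two sums $U_S$ with $S\supset T$.
\end{exmp}

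\begin{exmp}\label{ex:coded}
The assumption of uncoded prefetching cannot be dropped. Suppose that $\delta$ is known during placement and that $r'=\mu K/(1+\sigma)$ is an integer. Encode each file by an $[F+s,F]$ MDS code, a device used for another purpose in \cite{WU}. Apply the scheme of \cite{MaN} with parameter $r'$ to the coded files. A user stores $\mu F$ symbols of each coded file and reads $m+s$ transmissions. Each error corrupts one coded symbol, so decoding succeeds. The rate is at most $(1+\sigma)^2/\mu$.

By Theorem \ref{thm:sharp} and monotonicity in $\eta$, $R^*(\sigma,0)\to\infty$ as $K\to\infty$. Hence at this locality coded prefetching beats every uncoded prefetching by an unbounded factor. In the classical model the factor is less than $2.01$ \cite{YMA2}.
\end{exmp}

\section{Conclusion}
We studied error correcting delivery when users read only part of the broadcast. For symmetric batch prefetching and distinct demands, the shortest schemes allow no transmission to be skipped. For this prefetching we found the exact peak rate at minimum locality, and the cost of error correction within a constant factor in the range of Theorem \ref{thm:order}. For many users and small reading overhead we found the leading term of the best peak rate over all uncoded prefetchings. We have not determined the exact rate at intermediate locality, or its order outside that range. Small alphabets, average rates and adaptive reading also remain open.

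\end{document}
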